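\documentclass[runningheads]{llncs}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A First-Order Analysis for Maximizing Modular plus Non-monotone Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A First-Order Analysis for Submodular and Modular Sums}
\institute{}
\maketitle

\begin{abstract}
We consider the maximization of $F+L$ over a solvable down-closed polytope, where $F$ is the multilinear extension of a non-negative submodular function $f$, and $L$ extends a modular function $\ell$ of arbitrary sign. The main theorem of Sun, Wu, Xu and Zhou states that \textsc{Measured Continuous Greedy with Adaptive Weights} reaches, up to a small error, the value $\frac1e f(OPT)+\frac{\beta-e}{e(\beta-1)}\ell(OPT)$, where $\beta$ is the ratio between the positive and negative parts of $\ell(OPT)$. We give a short and self-contained proof for the same algorithm, including discretization and sampling. It rests on the fact that marginal gains decrease. The discretization errors telescope, and the inequality that bounds their sum also bounds the sampling error. No Taylor estimate, Lov\'asz extension, Chernoff bound or union bound is needed. The proof also allows the number of rounds to be reduced from $\mathcal{O}(n^2/\epsilon)$ to $\mathcal{O}(n/\epsilon)$.

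\keywords{Submodular maximization \and Modular function \and Measured continuous greedy \and Down-closed polytope}
\end{abstract}

\section{Introduction}
\label{sec_intro}
Submodular functions model diminishing returns in problems such as cuts, coverage and facility location. Adding a modular function lets each element carry its own reward or cost. The sum may be negative, so approximation guarantees for it give separate coefficients to the two terms.

The usual approach is to solve the multilinear relaxation and then round. C\u{a}linescu et al.~\cite{CCPV11} solved the relaxation for monotone objectives by continuous greedy. Feldman et al.~\cite{FNS11} introduced its measured variant, which achieves $1/e$ without monotonicity. For a monotone submodular function plus a modular one, Sviridenko et al.~\cite{SVW17} obtained the coefficients $1-1/e$ and $1$ by guessing the modular value of the optimum. Feldman~\cite{F21} replaced the guess by a weight on the submodular term that grows with time.

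Lu et al.~\cite{LYG21} combined this weight with the measured update to treat non-monotone $f$ and non-positive $\ell$. Sun et al.~\cite{SWXZ22} allowed $\ell$ to take both signs, and their Theorem~3.1 is the subject of this paper. Bodek and Feldman~\cite{BF22} studied the unconstrained problem. Qi~\cite[Lemma~7.2]{Qi22} extended the analysis of Lu et al.\ to both signs and obtained the better coefficient $1-1/e$ on the positive part of $\ell$. When there is no modular term, Kulik et al.~\cite{KOSS26} recently gave a Poisson process for matroid constraints, and Chen et al.~\cite{CGLSZ26} characterized the optimal ratio by a much longer argument.

The closest proofs to ours are those of \cite{LYG21,Qi22,SWXZ22}. Besides the greedy comparison, they need three separate tools:
\begin{enumerate}
\item a second-order Taylor estimate for each step;
\item a lower bound on $F(\x\vee\one_{OPT})$ derived from the Lov\'asz extension;
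\item a Chernoff bound for each estimated marginal, followed by a union bound.
\end{enumerate}
One can also move the positive part of $\ell$ into $f$ and invoke \cite{LYG21}, but this inherits all three tools.

The first and third tools are applied through two-sided bounds on marginal gains, which are costly for non-monotone functions. For example, fix $s$ in a ground set of size $n$, and let $f(S)=|S|$ if $s\notin S$ and $f(S)=0$ otherwise. The largest singleton value of this directed cut function is $\tau=1$, yet the marginal gain of $s$ ranges from $0$ to $-(n-1)$. Lu et al.\ state their error in terms of the largest absolute marginal gain. Sun et al.\ state theirs in terms of $\tau$, but their sampling lemma takes a marginal gain to be within $2\tau$ of its mean, which fails in this example.

\subsection{Our Contribution}
We prove the theorem of Sun et al., with its additive error $8\epsilon\tau$, without any of the three tools. For a set $O$, let $O^+=\{s\in O:\ell(s)\geq0\}$ and $O^-=O\setminus O^+$.

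\begin{theorem}[Informal]
\textsc{Measured Continuous Greedy with Adaptive Weights} returns a feasible point $\x$ such that, with high probability,
\begin{align*}
F(\x)+L(\x)&\geq\frac1e f(OPT)+\Big(1-\frac1e\Big)\ell(OPT^+)+\ell(OPT^-)-8\epsilon\tau\\
&\geq\frac1e f(OPT)+\frac{\beta-e}{e(\beta-1)}\,\ell(OPT)-8\epsilon\tau.
\end{align*}
\end{theorem}

The main observation is that the iterates increase, so the gradient decreases along the run. The loss in one step is at most the step size times the drop in the gradient. These drops telescope, as in the comparison of the left and right Riemann sums of a monotone function. Their total is controlled by a one-line consequence of $F(\one)\geq0$, namely inequality~\eqref{eq_H} below. The same inequality, applied at the coordinate-wise square root of an iterate, controls the sampling error.

The other ingredients are known. The algorithm is that of \cite{SWXZ22}, the auxiliary function is Feldman's~\cite{F21}, and the greedy comparison follows \cite{FNS11,LYG21}. The coefficient $1-1/e$ is due to Qi~\cite{Qi22}. Concavity along non-negative directions appears in \cite{CCPV11}, and its use in place of the Lov\'asz extension follows Chekuri et al.~\cite{CJV15} and Bian et al.~\cite{BLKB17}. The square-root step adapts the classical inequality $\mathbb{P}_{p^2}(A)\leq\mathbb{P}_p(A)^2$ for increasing events \cite[Chapter~2]{G99}. We prove every property of submodular functions that we use.

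\subsection{Organization}
Section~\ref{sec_prelim} fixes the notation and proves one structural lemma. Section~\ref{sec_analysis} recalls the algorithm and proves the theorem. Section~\ref{sec_additional} records two consequences of the proof, and Section~\ref{sec_conclusion} concludes.

\section{Preliminaries}
\label{sec_prelim}
Let $\mathcal{S}$ be a ground set of size $n\geq2$. The function $f:2^{\mathcal{S}}\to\mathbb{R}_{\geq0}$ is given by a value oracle. It is submodular, meaning that the marginal gain $f_{R-s}(s)=f(R\cup\{s\})-f(R\setminus\{s\})$ is non-increasing in $R$ for every $s$. We write $\tau=\max_s f(\{s\})$. The multilinear extension is $F(\x)=\E[f(R_{\x})]$, where $R_{\x}$ contains each $s$ independently with probability $\x(s)$. The modular function $\ell(S)=\sum_{s\in S}\ell(s)$ has weight vector $\vec\ell\in\mathbb{R}^n$ and extension $L(\x)=\langle\vec\ell,\x\rangle$.

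Inequalities between vectors, the product $\odot$ and the maximum $\vee$ are coordinate-wise. The indicator vector of $S$ is $\one_S$, and $\one=\one_{\mathcal{S}}$. The non-empty polytope $\mathcal{P}\subseteq[0,1]^n$ is down-closed ($\mathbf{0}\leq\x\leq\y\in\mathcal{P}$ implies $\x\in\mathcal{P}$) and solvable (linear optimization over it takes polynomial time). The set $OPT$ maximizes $f(S)+\ell(S)$ subject to $\one_S\in\mathcal{P}$, and $\beta=\ell(OPT^+)/|\ell(OPT^-)|$.

We measure how far the gradient has fallen below $\tau$ by the vector
\[
H(\x)=\tau\one-\nabla F(\x).
\]
Since $F$ is affine in each coordinate, $\partial_sF(\x)=\E[f_{R_{\x}-s}(s)]$. Hence
\[
H_s(\x)=\E[h_s(R_{\x})],\qquad\text{where } h_s(R)=\tau-f_{R-s}(s).
\]
The function $h_s$ is non-decreasing by submodularity. It is non-negative because $h_s(\emptyset)=\tau-f(\{s\})+f(\emptyset)\geq0$.

\begin{lemma}
\label{lem_structure}
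We have $0\leq F\leq n\tau$ on $[0,1]^n$. If $\mathbf{0}\leq\x\leq\y\leq\one$, then $\mathbf{0}\leq H(\x)\leq H(\y)$, and $F$ is concave on the segment from $\x$ to $\y$. Moreover, every $\y\in[0,1]^n$ satisfies
\begin{equation}
\label{eq_H}
\langle\one-\y,H(\y)\rangle\leq2n\tau.
\end{equation}
\end{lemma}
\begin{proof}
Singleton values and marginal gains are at most $\tau$, so $f(S)\leq|S|\tau$ for $S\neq\emptyset$. For distinct $s,s'$, submodularity gives $f(\emptyset)\leq f(\{s\})+f(\{s'\})\leq2\tau$. Thus $0\leq F\leq n\tau$.

Using a common uniform threshold for each element, we can couple the random sets so that $R_{\x}\subseteq R_{\y}$. This gives $\mathbf{0}\leq H(\x)\leq H(\y)$. So $\nabla F$ is non-increasing, and hence so is the derivative of $F$ along the segment from $\x$ to $\y$. Finally, concavity between $\y$ and $\one$ gives
\[
\langle\one-\y,\nabla F(\y)\rangle\geq F(\one)-F(\y)\geq-n\tau,
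\]
which implies \eqref{eq_H}. \qed
\end{proof}

\section{Analysis}
\label{sec_analysis}
Algorithm~\ref{alg} is the algorithm of \cite{SWXZ22}, indexed by the round $k$ instead of the time $t=k\delta$.\footnote{The pseudocode in \cite{SWXZ22} prints $e^2$ in the denominator of $d$. The proof of Lemma~3.1 there shows that $\epsilon^2$ is intended.}

\begin{algorithm}[htbp]
\caption{\textsc{Measured Continuous Greedy with Adaptive Weights}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f$, $\vec\ell$, $\mathcal{P}$ and $\epsilon\in(0,1]$.
\ENSURE $\x_K$.
\STATE $K\leftarrow\lceil2n^2/\epsilon\rceil$, $\delta\leftarrow1/K$, $d\leftarrow\lceil n^2\ln(n^2/\delta)/(2\epsilon^2)\rceil$, $\x_0\leftarrow\mathbf{0}$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $d$ fresh independent copies $R^1,\dots,R^d$ of $R_{\x_k}$.
\STATE $\w_k(s)\leftarrow\frac1d\sum_{j=1}^df_{R^j-s}(s)$ for every $s\in\mathcal{S}$.
\STATE $\z_k\leftarrow\arg\max_{\z\in\mathcal{P}}\langle\z\odot(\one-\x_k),\,a_k\w_k+\vec\ell\,\rangle$, where $a_k=(1+\delta)^{k-K}$.
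\STATE $\x_{k+1}\leftarrow\x_k+\delta\,\z_k\odot(\one-\x_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $n\geq2$ and $n^2/\delta\geq32>e^2$, the parameters satisfy
\begin{equation}
\label{eq_param}
K\geq4n/\epsilon\qquad\text{and}\qquad d\geq n^2/\epsilon^2.
\end{equation}
We use nothing else about $K$ and $d$. The update can be written as $\one-\x_{k+1}=(\one-\delta\z_k)\odot(\one-\x_k)$. Hence the iterates are non-decreasing and
\begin{equation}
\label{eq_room}
(1-\delta)^k\one\leq\one-\x_k\leq\one.
\end{equation}

\subsection{Function Estimation}
The sampling error of round $k$ enters the analysis through
\[
\eta_k=\sum_{s\in\mathcal{S}}(1-\x_k(s))\,|\w_k(s)-\partial_sF(\x_k)|.
\]
Only its average over the rounds has to be small.

\begin{lemma}
\label{lem_sampling}
With probability at least $1-4\delta$, we have $\delta\sum_{k=0}^{K-1}\eta_k\leq6\epsilon\tau$.
\end{lemma}
\begin{proof}
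Assume $\tau>0$, since otherwise $f=0$. Let $\E_k$ denote expectation conditioned on the rounds before $k$, which determine $\x_k$. Put $\y(s)=\sqrt{\x_k(s)}$, and let $R,R'$ be independent copies of $R_{\y}$. Then $R\cap R'$ is distributed as $R_{\x_k}$. As $h_s$ is non-negative and non-decreasing,
\[
\E_k[h_s(R\cap R')^2]\leq\E_k[h_s(R)\,h_s(R')]=H_s(\y)^2.
\]
So the unbiased estimate $\w_k(s)$ of $\partial_sF(\x_k)$ has conditional standard deviation at most $H_s(\y)/\sqrt d$. Also $\one-\x_k\leq2(\one-\y)$. The triangle inequality in $L^2$, together with \eqref{eq_H} and \eqref{eq_param}, gives
\[
\sqrt{\E_k[\eta_k^2]}\leq\frac{2\langle\one-\y,H(\y)\rangle}{\sqrt d}\leq\frac{4n\tau}{\sqrt d}\leq4\epsilon\tau.
\]
In particular $\E_k[\eta_k]\leq4\epsilon\tau$. The martingale differences $\eta_k-\E_k[\eta_k]$ have mean zero and are uncorrelated, so their average has variance at most $\delta(4\epsilon\tau)^2$. By Chebyshev's inequality, it exceeds $2\epsilon\tau$ with probability at most $4\delta$. \qed
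\end{proof}

\subsection{Auxiliary Function}
The rest of the argument is deterministic. With $a_{-1}=(1+\delta)^{-1-K}$, define the auxiliary function and the drop in the gradient by
\[
\Gamma_k=a_{k-1}F(\x_k)+L(\x_k),\qquad\rho_k=\langle\one,H(\x_{k+1})-H(\x_k)\rangle.
\]

\begin{lemma}
\label{lem_step}
For every set $O$ with $\one_O\in\mathcal{P}$ and every $0\leq k<K$,
\[
\frac{\Gamma_{k+1}-\Gamma_k}{\delta}\geq\frac1e f(O)+(1-\delta)^k\ell(O^+)+\ell(O^-)-\rho_k-\eta_k-2\delta n\tau.
\]
\end{lemma}
\begin{proof}
Let $G=a_kF+L$, $\bv=\z_k\odot(\one-\x_k)$ and $\bu=\one_O\odot(\one-\x_k)$. Then
\begin{align*}
\frac{G(\x_{k+1})-G(\x_k)}{\delta}
&\geq\langle\bv,\nabla G(\x_{k+1})\rangle\\
&\geq\langle\bv,\nabla G(\x_k)\rangle-\rho_k\\
&\geq\langle\bu,\nabla G(\x_k)\rangle-\rho_k-\eta_k\\
&\geq G(\x_k+\bu)-G(\x_k)-\rho_k-\eta_k.
\end{align*}
The first and last inequalities are concavity along $\bv$ and $\bu$. The second uses $a_k\bv\leq\one$ and $H(\x_{k+1})\geq H(\x_k)$. For the third, the choice of $\z_k$ gives $\langle\bv-\bu,a_k\w_k+\vec\ell\,\rangle\geq0$. Replacing $\w_k$ by $\nabla F(\x_k)$ changes this product by at most $\eta_k$, because $a_k|\bv(s)-\bu(s)|\leq1-\x_k(s)$.

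Write $\y_k=\x_k\vee\one_O=\x_k+\bu$. We have $G(\x_{k+1})=\Gamma_{k+1}$ and
\[
G(\x_k)-\delta a_kF(\x_k)=\Gamma_k-\delta^2a_{k-1}F(\x_k)\geq\Gamma_k-\delta^2n\tau.
\]
The chain above therefore yields
\begin{equation}
\label{eq_step}
\frac{\Gamma_{k+1}-\Gamma_k}{\delta}\geq a_kF(\y_k)+L(\bu)-\rho_k-\eta_k-\delta n\tau.
\end{equation}

By \eqref{eq_room}, $L(\bu)\geq(1-\delta)^k\ell(O^+)+\ell(O^-)$. For each $j$, we have $\y_{j+1}=(1-\delta)\y_j+\delta\y_j'$, where $\y_j'=\y_j+\z_j\odot(\one-\y_j)$ lies between $\y_j$ and $\one$. Concavity and $F(\y_j')\geq0$ give $F(\y_{j+1})\geq(1-\delta)F(\y_j)$. Since $\y_0=\one_O$,
\[
a_kF(\y_k)\geq\frac{(1-\delta^2)^k}{(1+\delta)^K}f(O)\geq\frac{1-\delta}{e}f(O)\geq\frac1e f(O)-\delta n\tau.
\]
Substituting both bounds into \eqref{eq_step} proves the lemma. \qed
\end{proof}

\subsection{Approximation Guarantee}
It remains to add up the rounds.

\begin{theorem}
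\label{thm_main}
Algorithm~\ref{alg} returns $\x_K\in\mathcal{P}$. With probability at least $1-\epsilon/n$, every set $O$ with $\one_O\in\mathcal{P}$ satisfies
\begin{equation}
\label{eq_main}
F(\x_K)+L(\x_K)\geq\frac1e f(O)+\Big(1-\frac1e\Big)\ell(O^+)+\ell(O^-)-8\epsilon\tau.
\end{equation}
In particular, on the same event,
\begin{equation}
\label{eq_beta}
F(\x_K)+L(\x_K)\geq\frac1e f(OPT)+\frac{\beta-e}{e(\beta-1)}\,\ell(OPT)-8\epsilon\tau
\end{equation}
whenever the coefficient is defined, its value at $\beta=\infty$ being $1/e$.
\end{theorem}
\begin{proof}
The output is the average of the $K$ vectors $\z_k\odot(\one-\x_k)$. Each lies in $\mathcal{P}$ by down-closedness, so $\x_K\in\mathcal{P}$.

Since $K\geq8$, we have $(1-\delta)^K\geq(7/8)^8>1/3$. The drops $\rho_k$ telescope, so $H\geq\mathbf{0}$, \eqref{eq_room} and \eqref{eq_H} give
\[
\sum_{k=0}^{K-1}\rho_k\leq\langle\one,H(\x_K)\rangle\leq3\langle\one-\x_K,H(\x_K)\rangle\leq6n\tau.
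\]
Multiply the inequality of Lemma~\ref{lem_step} by $\delta$ and sum over $k$. The left side becomes $\Gamma_K-\Gamma_0\leq F(\x_K)+L(\x_K)$. On the right, $f(O)$ has coefficient $1/e$, $\ell(O^-)$ has coefficient $1$, and $\ell(O^+)$ has coefficient $1-(1-\delta)^K\geq1-1/e$. The event of Lemma~\ref{lem_sampling} does not depend on $O$ and has probability at least $1-4\delta\geq1-\epsilon/n$. On this event the total error is at most
\[
6\delta n\tau+6\epsilon\tau+2\delta n\tau\leq8\epsilon\tau,
\]
by \eqref{eq_param}. This proves \eqref{eq_main}. Inequality \eqref{eq_beta} follows from $1-1/e\geq1/e$ and the identity
\[
\frac{\beta-e}{e(\beta-1)}\,\ell(OPT)=\frac1e\,\ell(OPT^+)+\ell(OPT^-),
\]
which holds by the definition of $\beta$. \qed
\end{proof}

Theorem~3.1 of \cite{SWXZ22} is \eqref{eq_beta} with two further non-negative losses. These are $\epsilon f(OPT)$ and $\epsilon\,\ell(OPT^+)$, the latter written there as $\mathcal{O}(\epsilon)\cdot\ell(OPT)$. That theorem therefore follows in full. When $\ell(OPT)=0$, the coefficient in \eqref{eq_beta} is undefined, but \eqref{eq_main} still applies.

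\section{Additional Results}
\label{sec_additional}
\subsection{Fewer Rounds}
The analysis depends on $K$ and $d$ only through \eqref{eq_param}, and all marginal gains at one sampled set can be computed with $n+1$ value queries. This proves the following.

\begin{theorem}
Theorem~\ref{thm_main} remains true with $K=\lceil4n/\epsilon\rceil$ and $d=\lceil n^2/\epsilon^2\rceil$. The algorithm then solves $\mathcal{O}(n/\epsilon)$ linear programs over $\mathcal{P}$ and makes $\mathcal{O}(n^4/\epsilon^3)$ value queries.
\end{theorem}

The parameters in \cite{LYG21,SWXZ22} lead to $\mathcal{O}(n^5\epsilon^{-3}\log(n/\epsilon))$ value queries.

\subsection{Monotone Case}
As stated in \cite{SWXZ22}, the same algorithm does better on monotone functions.

\begin{theorem}
If $f$ is monotone, then the coefficient $1/e$ of $f$ in \eqref{eq_main} and \eqref{eq_beta} can be replaced by $1-1/e$.
\end{theorem}
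\begin{proof}
Now $F(\y_k)\geq f(O)$ in \eqref{eq_step}. Since $(1+\delta)^{K+1}\geq e$,
\[
\delta\sum_{k=0}^{K-1}a_kF(\y_k)\geq\big(1-(1+\delta)^{-K}\big)f(O)\geq\Big(1-\frac1e\Big)f(O)-\delta n\tau.
\]
The other terms of \eqref{eq_step} are summed as before, and the total error is unchanged. \qed
\end{proof}

\section{Conclusion}
\label{sec_conclusion}
We have proved the guarantee of Sun et al.\ for their own algorithm from decreasing marginal gains, non-negativity and Chebyshev's inequality. The simplification comes from bounding the errors over the whole run instead of in each round. The single estimate \eqref{eq_H} then handles both discretization and sampling, and no bound on second derivatives is needed.

\end{document}
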